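# A WEYL LAW FOR THE METHOD OF CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Az=b$ be the system of order $n$ obtained from the standard difference approximation to the Dirichlet problem for $-\Delta u+Vu=f$. Here the domain is any bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and $V$ is bounded and nonnegative. We show that in exact arithmetic the method of conjugate gradients reduces the energy norm of the error by a factor $\epsilon$ in at most
$$(1+o(1))\,c_d\,n^{1/d}\,(\log 1/\epsilon)^{1-1/d}$$
steps, as $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. The constant is explicit, with $c_2=2/\sqrt\pi$. The count is asymptotically exact, in probability, when the method is started from zero and $V$ and $f$ are perturbed by suitable random Fourier series, which may be arbitrarily small and infinitely smooth. For such data the error component at the smallest eigenvalue decays with asymptotically twice the exponent of the whole error. A variable diffusion coefficient is also treated.

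## 1. Introduction

Let the method of conjugate gradients [11] be applied to
$$Az=b,\tag{1.1}$$
where $A$ is real, positive definite and of order $n$. Write $e_k=z-z_k$ for the error after $k$ steps and $\|\cdot\|_A$ for the energy norm. Then $e_k=p_k(A)e_0$, where $p_k$ attains the minimum in
$$\|e_k\|_A=\min\{\|p(A)e_0\|_A:\ \deg p\le k,\ p(0)=1\}.\tag{1.2}$$
For a second order elliptic problem on a mesh of width $h$, the classical Chebyshev estimate shows that $O(h^{-1}\log 1/\epsilon)$ steps reduce this norm by a factor $\epsilon$.

Stewart [17], pointing to the computations in [7,15], observed that the theory did not account for the speed of the method on such problems. He expected an explanation to involve both the fine structure of the spectrum and the particular solution. As a first step he bounded the error component at an isolated extreme eigenvalue.

In this paper we shall answer the underlying question, to leading order, for the standard difference equations. Take $-\Delta+V$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, with $V\ge0$ bounded, and let $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. For randomly perturbed $V$ and $b$, and $z_0=0$, the number of steps satisfies
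$$k(\epsilon)\sim c_d\,n^{1/d}\Big(\log\frac1\epsilon\Big)^{1-1/d},\qquad c_d=\sqrt d\;v_{d-1}^{1/d}\Big(\frac{d}{2\pi(d-1)}\Big)^{1-1/d},\tag{1.3}$$
in probability. Here $v_d$ is the volume of the unit ball in $\mathbb R^d$. As an upper bound, (1.3) needs no perturbation and holds for every $b$ and $z_0$. In the plane it says that the error behaves like $\exp(-\pi k^2/4n)$ on a logarithmic scale. The leading term involves neither the condition number, nor the shape of the domain, nor the smoothness of the data. Its range includes the tolerances $\epsilon=h^p$ that match a discretization error.

The closest earlier work is that of Beckermann and Kuijlaars [3], who describe superlinear convergence by a constrained equilibrium problem and apply it to the Poisson equation on a square. They let $k/n$ tend to a positive limit, so that the error is of size $e^{-cn}$. Formula (1.3) can be guessed by formally sending that limit to zero. It cannot be deduced in this way, since their remainder $e^{o(n)}$ can swamp every tolerance considered here. Their sharpness theory [4] also assumes a separation of the eigenvalues, which we shall have to prove. Beckermann and Helart [2] give a nonasymptotic form of the upper bound for a class of spectra.

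Estimates for small outlying eigenvalues, such as those of Axelsson and Lindskog [1], can be tuned to give superlinear upper bounds, but they supply neither the sharp constant nor a lower bound. Laplace eigenvalues are used to obtain geometry dependent Krylov bounds in [8]. The familiar lower bound that comes from the locality of the stencil [16] has order $h^{-1}$ and does not grow as $\epsilon\to0$. We know of no earlier two-sided law in the range of (1.3).

The idea of the proof is as follows. Call $\omega=\sqrt\lambda$ the frequency of an eigenvalue $\lambda$. A polynomial of degree $k$ that is small on the upper part of the spectrum can spare about $kh$ zeros for each unit interval of low frequencies. By Weyl's law, such an interval contains about $\omega^{d-1}$ eigenvalues. Thus all the eigenvalues below a frequency $\tau\approx(kh)^{1/(d-1)}$ act as isolated points and can be annihilated, and the error is about $e^{-ckh\tau}$.

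To show that nothing better is possible, we interpolate $p_k$ at eigenvalues that imitate the zeros of this polynomial. Clustered eigenvalues would spoil the interpolation, and on symmetric domains they really do change the answer. We exclude them for almost all potentials, uniformly in $h$, by using the concavity of sums of eigenvalues.

Section 2 constructs the polynomial. Section 3 counts and separates the eigenvalues of the difference operator, and Section 4 combines these results. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $x_j$ and frequencies $\omega_j=\sqrt{\lambda_j}$. The letters $c$ and $C$ denote positive constants that may change from line to line but never depend on $h$ or $k$.

## 2. Obtaining a Small Polynomial

Fix $d\ge2$ and put
$$\gamma=(d-1)\int_0^{\pi/2}\sin^{d-2}\theta\,d\theta=\frac{d\,v_d}{2v_{d-1}}\le\frac{(d-1)\pi}2 .$$
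For a measure $\mu$ on $(0,\infty)$ define the potential
$$U^\mu(\omega)=\int\log|1-\omega^2/t^2|\,d\mu(t).$$

For $0<r<\beta$, the Chebyshev distribution of $[r^2,\beta^2]$, written in the variable $t=\sqrt\lambda$, has density
$$\frac{2t}{\pi\sqrt{(t^2-r^2)(\beta^2-t^2)}}\qquad(r<t<\beta).$$
It is classical that its potential equals $-\log\frac{\beta+r}{\beta-r}$ on $[r,\beta]$ and is larger elsewhere. We shall superpose these distributions, a device taken from [5,3].

Given $K>0$ and $0<\tau<\beta$, let $\mu[K,\tau,\beta]$ be $K$ times their average, where $r=\tau v$ and $v$ has density $(d-1)v^{d-2}$ on $(0,1)$. This measure has mass $K$, and on $(0,\beta)$ its density is
$$\frac{2K\,\kappa(t/\tau)}{\pi\sqrt{\beta^2-t^2}},\qquad \kappa(y)=(d-1)\int_0^{\min(y,1)}\frac{y\,v^{d-2}\,dv}{\sqrt{y^2-v^2}}.\tag{2.1}$$
For $y\le1$ we have $\kappa(y)=\gamma y^{d-1}$, and for $y\ge1$ the function $\kappa$ decreases. Hence $\kappa\le\gamma$.

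The potential of $\mu[K,\tau,\beta]$ equals a constant $-\Psi$ on $[\tau,\beta]$ and is at least $-\Psi$ everywhere. Since $2x\le\log\frac{1+x}{1-x}\le 2x/(1-x^2)$,
$$\frac{d-1}{d}\,\frac{2K\tau}{\beta}\ \le\ \Psi\ \le\ \frac{d-1}{d}\,\frac{2K\tau}{\beta}\,\frac1{1-\tau^2/\beta^2}.\tag{2.2}$$

Suppose that the frequencies of a matrix lie below $B$, and that about $W\omega^d$ of them lie below $\omega$. Matching (2.1) to their density suggests the definitions
$$s=\frac{2k}{B},\qquad \tau=\Big(\frac{\gamma s}{\pi dW}\Big)^{1/(d-1)},\qquad \Phi=\frac{d-1}{d}\,s\tau .\tag{2.3}$$
The next theorem requires only an upper bound on the count.

**Theorem 2.1.** *Let $m\ge0$ be an integer, and suppose that $\tau<B$ and $\Phi\ge8(m+2)$. Let $S\subset(0,B^2]$ be a finite set with least element $\lambda_1$ such that*
$$\#\big(S\cap(0,\omega^2]\big)\le W\omega^d+m\qquad(0<\omega\le\tau).$$
*Then there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and*
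$$|p(\lambda)|\le C\,\Phi^2e^{-\Phi}\,(1+\tau^2/\lambda_1)^m\min(1,\tau^2/\lambda)\qquad(\lambda\in S),\tag{2.4}$$
*where $C$ depends only on $d$ and $m$.*

**Proof.** Let $\nu=\lceil B/\tau\rceil$, so that $\nu\le4k/\Phi$. With $\lambda=B^2\sin^2\theta$, the function
$$J(\lambda)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2$$
is a polynomial of degree $\nu-1$ in $\lambda$. It satisfies $J(0)=1$ and $0\le J\le\min(1,\tau^2/\lambda)$ on $(0,B^2]$. Set
$$K=k-(m+2)\nu,\qquad \tau'=\tau(K/k)^{1/(d-1)},\qquad \mu=\mu[K,\tau',B].$$
Then $K/k\ge1-4(m+2)/\Phi\ge\frac12$ and $\tau/2\le\tau'\le\tau$. From (2.1) and (2.2),
$$\mu(0,t]\ge Wt^d\quad(t\le\tau'),\qquad \Psi\ge\Phi(K/k)^2\ge\Phi-8(m+2).\tag{2.5}$$

Define $0=t_0<t_1<\dots<t_K=B$ by $\mu(0,t_j]=j$, let $I_j=(t_{j-1},t_j]$, and put
$$q(\lambda)=\prod_{j=1}^K(1-\lambda/t_j^2).$$
Fix $\omega\in[\tau',B]$, say $\omega\in I_i$. The function $F(t)=\log|1-\omega^2/t^2|$ decreases on $(0,\omega)$, and it is increasing and negative on $(\omega,\infty)$. Thus $F(t_j)\le\int_{I_j}F\,d\mu$ for $j<i$, and $F(t_j)\le\int_{I_{j+1}}F\,d\mu$ for $i\le j<K$. Also $F(t_K)\le0$. Summing,
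$$\log|q(\omega^2)|\le-\Psi-\int_{I_i}F\,d\mu .$$

Write $t=B\sin\theta$ and $\omega=B\sin\phi$, with both angles in $[0,\pi/2]$. Since $|t^2-\omega^2|\ge B^2\sin^2(\theta-\phi)$,
$$-F(t)\le2\log\Big[\frac\pi2\Big(1+\frac{\phi}{|\theta-\phi|}\Big)\Big].$$
The restriction of $\mu$ to $I_i$ has mass one, and its density in $\theta$ is at most $2\gamma K/\pi$. The integral of the right side is therefore at most $C+2\log(1+K\phi)$. Since $K\phi\le s\omega\le2\Phi\omega/\tau$, we obtain
$$|q(\lambda)|\le C\Phi^2e^{-\Phi}\,\lambda/\tau^2\qquad(\tau'^2\le\lambda\le B^2).\tag{2.6}$$

List the elements of $S$ as $\omega_1^2<\omega_2^2<\cdots$. If $j\ge1$ and $\omega_{m+j}<\tau'$, the hypothesis and (2.5) give
$$j\le W\omega_{m+j}^d\le\mu(0,\omega_{m+j}].$$
Hence $j\le K$ and $t_j\le\omega_{m+j}$. For each such $j$, move the zero $t_j^2$ of $q$ to $\omega_{m+j}^2$. This does not increase $|q|$ on $[\tau'^2,B^2]$.

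Finally, multiply by $J^2$, and by $(1-\lambda/\omega_j^2)J(\lambda)$ for each of the first $m$ elements of $S$. Each of the latter factors is bounded by $1+\tau^2/\lambda_1$ on $[0,B^2]$. The product has degree at most $k$, equals one at the origin, and vanishes at the points of $S$ below $\tau'^2$. By (2.6) it satisfies (2.4) on all of $[\tau'^2,B^2]$. ∎

**Corollary 2.2.** *Let $A$ be any positive definite matrix with $\lambda_j\ge(j/W)^{2/d}$ for all $j$, and take $B^2=\lambda_n$. Then for every $k\ge1$,*
$$\|e_k\|_A\le C(1+\Phi)^2e^{-\Phi}\|e_0\|_A,$$
*where $C$ depends only on $d$.*

**Proof.** The bound is trivial if $\Phi<16$. If $\tau\ge B$, then $k\ge(\pi d/2\gamma)WB^d\ge n$, and the method has terminated. Otherwise apply (1.2) and the theorem with $m=0$. ∎

The corollary covers conforming finite elements. Li and Yau [12] proved that the $j$-th Dirichlet eigenvalue of the Laplacian on a bounded domain $\Omega$ is at least
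$$\frac{4\pi^2d}{d+2}\Big(\frac{j}{v_d|\Omega|}\Big)^{2/d}.$$
By the minimax principle, the $j$-th eigenvalue of a stiffness matrix is at least this number, multiplied by the ellipticity constant and by the least eigenvalue of the mass matrix. For the usual nodal elements on quasi-uniform meshes, with bounded uniformly elliptic coefficients, it follows that $O(h^{-1}(\log1/\epsilon)^{1-1/d})$ steps suffice whenever $\epsilon\le\frac12$.

## 3. The Spectrum of $A$

We now specify the difference equations. Let $\Omega$ be a Lipschitz domain, scaled so that $\bar\Omega\subset(0,1)^d$. Let $a$ be a Lipschitz function on $\mathbb R^d$ with $0<a_0\le a\le1$ and $\sup_\Omega a=1$. Let $V$ be bounded and nonnegative. Constants may depend on $\Omega$, $a$ and a bound for $V$, and $h$ is assumed small.

Our vectors are functions on $\Omega\cap h\mathbb Z^d$, extended by zero, with inner product $\langle u,v\rangle=h^d\sum u(y)v(y)$. The matrix $A$ is defined by
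$$\langle Au,u\rangle=h^{d-2}\sum_{\{y,y'\}}a\Big(\frac{y+y'}2\Big)\big(u(y)-u(y')\big)^2+\langle Vu,u\rangle,\tag{3.1}$$
where the sum is over the edges of the lattice. This is the $(2d+1)$-point approximation to $-\nabla\cdot a\nabla+V$. Set
$$B=\frac{2\sqrt d}{h},\qquad W=\frac{v_d}{(2\pi)^d}\int_\Omega a^{-d/2},\qquad n_*=h^{-d}\int_\Omega a^{-d/2}.\tag{3.2}$$
When $a=1$ we have $n_*\sim n$. Clearly $\lambda_n\le B^2+C$, and the discrete Poincaré inequality gives $\lambda_1\ge c$.

Let $N(\omega)$ be the number of frequencies not exceeding $\omega$. With $\sigma(\xi)=4h^{-2}\sum_i\sin^2(h\xi_i/2)$, put
$$\bar N(\omega)=(2\pi)^{-d}\,\big|\{(y,\xi)\in\Omega\times[-\pi/h,\pi/h]^d:\ \sqrt{a(y)\sigma(\xi)}\le\omega\}\big| .$$
The following form of Weyl's law comes from the usual bracketing argument.

**Lemma 3.1.** *For $1\le\omega\le2B$,*
$$\bar N(\omega-C\omega^{1/2})-C\omega^{d-1/2}\le N(\omega)\le\bar N(\omega+C\omega^{1/2})+C\omega^{d-1/2}.$$

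**Proof.** Divide the lattice into cubic blocks with $M=\lceil\omega^{-1/2}/h\rceil$ points on a side. The corresponding cubes have side $r=Mh$, which is comparable to $\omega^{-1/2}$.

To bound $N$ from above, allow all functions on the blocks whose cubes meet $\Omega$, delete the edges between blocks, and drop $V$. To bound it from below, keep only the blocks whose cubes lie in $\Omega$, require functions to vanish on the first layer of each block in each direction, and replace $V$ by its supremum.

In either case, freezing $a$ at any point of a cube changes the form on that block by a factor $1+O(r)$. This change and the constant potential together shift the frequency threshold by $O(\omega^{1/2})$.

The frozen blocks have eigenvalues $a\,\sigma(\pi j/r)$, with $j\in\{0,\dots,M-1\}^d$ in the first case and $j\in\{1,\dots,M-1\}^d$ in the second. Since $\sigma$ increases in each coordinate on $[0,\pi/h]^d$, the two counts enclose
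$$(r/\pi)^d\,\big|\{\xi\in[0,\pi/h]^d:\ a\sigma(\xi)\le\omega^2\}\big|,$$
and they differ by $O((r\omega)^{d-1})$. Summed over $O(r^{-d})$ blocks, this error is $O(\omega^{d-1/2})$. The cubes that meet $\partial\Omega$ have total volume $O(r)$, so they contribute a further $O(r\omega^d)=O(\omega^{d-1/2})$. ∎

To estimate $\bar N$, substitute $\zeta_i=2h^{-1}\sin(h\xi_i/2)$. Then $\sigma=|\zeta|^2$, the vector $\zeta$ ranges over a cube of half-diagonal $B$, and $d\xi\ge d\zeta$. For $\omega\le c/h$ the ball $|\zeta|\le\omega/\sqrt{a(y)}$ lies well inside this cube, whence
$$\bar N'(\omega)\ge dW\omega^{d-1},\qquad \bar N(\omega)\le(1+Ch^2\omega^2)W\omega^d\qquad(\omega\le c/h).\tag{3.3}$$
Now let $0<\eta<1$. We have $\sqrt{a(y)}\ge1-\eta/2$ on a subset of $\Omega$ of positive measure. For such $y$, and $\omega\le(1-\eta)B$, a fixed fraction of the sphere $|\zeta|=\omega/\sqrt{a(y)}$ lies in the cube. Hence
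$$\bar N'(\omega)\ge c_\eta\,\omega^{d-1}\qquad(\omega\le(1-\eta)B).\tag{3.4}$$
Also $\bar N(\omega)\le C\omega^d$ for all $\omega>0$.

These bounds and the lemma give
$$c\,j^{1/d}\le\omega_j\le Cj^{1/d}\qquad(1\le j\le n),\tag{3.5}$$
$$N(\omega)\le(1+\eta)W\omega^d+C_\eta\qquad(\omega\le c_\eta/h).\tag{3.6}$$
They also locate individual frequencies. Suppose that $t\le(1-\eta)B$, that $\bar N(t)\ge1$, and that $h$ is small in terms of $\eta$. Then $i=\lceil\bar N(t)\rceil$ is at most $n$, and
$$|\omega_i-t|\le C_\eta t^{1/2}.\tag{3.7}$$
To see this, apply the lemma at $t\pm Dt^{1/2}$. For a large constant $D$, the increment of $\bar N$ guaranteed by (3.4), with $\eta/2$ in place of $\eta$, exceeds the remainder by more than one. If $t-Dt^{1/2}<1$, then $c\le t\le C_\eta$ and the lower estimate for $\omega_i$ is trivial.

Counting does not rule out tight clusters, nor right hand sides that nearly miss many eigenvectors. For this we perturb the data. Let
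$$\varphi_\ell(y)=\cos(2\pi\ell\cdot y)+\sin(2\pi\ell\cdot y)\qquad(\ell\in\mathbb Z^d),$$
and fix numbers $\rho_\ell$ with
$$\sum\rho_\ell<\infty,\qquad \rho_\ell\ge c\exp(-|\ell|^{1/5}).$$
Given bounded functions $V_0\ge0$ and $f_0$, set
$$V=V_0+\sum_\ell\rho_\ell(2+X_\ell\varphi_\ell),\qquad f=f_0+\sum_\ell\rho_\ell Y_\ell\varphi_\ell,\tag{3.8}$$
where the $X_\ell$ and $Y_\ell$ are independent and uniform on $[-1,1]$. Let $b$ be the restriction of $f$ to the mesh.

The perturbations do not depend on $h$. They can be taken infinitely differentiable and arbitrarily small in any prescribed $C^r$ norm. When (3.8) is in force, constants may also depend on the $\rho_\ell$ and on bounds for $V_0$ and $f_0$.

Probabilistic estimates for eigenvalue gaps go back to Minami [13], who treated independent site potentials; see [6] for continuous operators. Here the potential is smooth across many mesh points, and we need a bound that depends on the index of the eigenvalue but not on $h$.

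**Lemma 3.2.** *For the data (3.8) and every $\delta>0$, each of the events*
$$\lambda_{j+1}-\lambda_j<\delta,\qquad |\langle b,x_j\rangle|<\delta$$
*has probability at most $\delta\exp(Cj^{1/(5d)})$.*

**Proof.** We first show that the low modes $\varphi_\ell$ detect eigenvectors and their products. Identify a mesh function with the function that is constant on the cell of side $h$ about each mesh point, and regard it as a function on the unit torus.

The difference quotients of $x_j$ have norm at most $C\omega_j$. Translation by $y$ therefore changes $x_j$ in squared $L^2$ norm by at most $C\omega_j^2|y|(|y|+h)$, and also by at most $4$. As $h\omega_j\le C$,
$$\|x_j(\cdot+y)-x_j\|_2\le C(\omega_j|y|)^{1/2}.$$
By the Cauchy–Schwarz inequality and (3.5), the same estimate holds in $L^1$ for
$$g_1=x_{j+1}^2-x_j^2,\qquad g_2=2x_jx_{j+1}.$$
Since $|g_1|+|g_2|\ge x_j^2+x_{j+1}^2$, one of these two functions has $L^1$ norm at least one.

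The product Fejér kernel of order $R$ integrates $|y|^{1/2}$ to $O(R^{-1/2})$. Take $R=\lceil Cj^{1/d}\rceil$ with $C$ large. Then the Fejér mean of $x_j$ has $L^2$ norm at least $\frac12$, and that of $g_1$ or $g_2$ has $L^1$ norm at least $\frac12$. Each of these means thus has a Fourier coefficient of modulus at least $cR^{-d}$.

The Fourier coefficients of a cellwise constant function are the corresponding mesh sums, multiplied by factors of modulus at most one. Consequently, with $\alpha=cR^{-d}$,
$$\max_{|\ell|_\infty\le R}|\langle\varphi_\ell,x_j\rangle|\ge\alpha,\qquad \max_{|\ell|_\infty\le R}\ \max_{i=1,2}|\langle\varphi_\ell,g_i\rangle|\ge\alpha.\tag{3.9}$$
This holds for every realization and every choice of eigenvectors.

Now fix $\ell$ and all the random variables except $t=\rho_\ell X_\ell$. The matrix is then an affine function of $t$, and its derivative is multiplication by $\varphi_\ell$. The sum $S_j(t)=\lambda_1+\dots+\lambda_j$ is concave, being the minimum of the traces of $A$ on subspaces of dimension $j$. Moreover $|S_j'|\le2j$, so $S_j'$ has total variation at most $4j$. It follows that the derivative of the gap
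$$G=\lambda_{j+1}-\lambda_j=S_{j+1}-2S_j+S_{j-1}$$
has supremum and total variation $O(j)$. Integration by parts gives
$$\int_{\{G<\delta\}}G'^2\,dt=\int G'\,d\min(G,\delta)\le Cj\delta.\tag{3.10}$$

Outside a finite set of $t$, the eigenvalues are analytic and have locally constant multiplicities. At such points the compression of $\varphi_\ell$ to each eigenspace is scalar. Hence $G'=\langle\varphi_\ell,g_1\rangle$, and $\langle\varphi_\ell,g_2\rangle=0$ if $G=0$. If $G>0$, second order perturbation theory gives
$$-S_j''=2\sum_{i\le j<i'}\frac{\langle\varphi_\ell x_i,x_{i'}\rangle^2}{\lambda_{i'}-\lambda_i}\ge\frac{\langle\varphi_\ell,g_2\rangle^2}{2G}.$$

Suppose that $G<\delta$ and $\max_i|\langle\varphi_\ell,g_i\rangle|\ge\alpha$. Then either $|G'|\ge\alpha$ or $-S_j''\ge\alpha^2/(2\delta)$. By (3.10) and the bound $\int|S_j''|\le4j$, the set of such $t$ has measure at most $Cj\delta/\alpha^2$. Dividing by $2\rho_\ell$, summing over $\ell$, and using (3.9), we find
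$$\Pr(\lambda_{j+1}-\lambda_j<\delta)\le\sum_{|\ell|_\infty\le R}\frac{Cj\delta}{\alpha^2\rho_\ell}\le\delta\exp(Cj^{1/(5d)}).$$

For the second event, condition on $V$ and choose $\ell$ by the first part of (3.9). The variable $\langle b,x_j\rangle$ contains the independent summand $\rho_\ell Y_\ell\langle\varphi_\ell,x_j\rangle$. Its conditional density is therefore at most $1/(2\alpha\rho_\ell)$, which gives the required bound. ∎

## 4. The Main Result

With $B$ and $W$ as in (3.2), the definition (2.3) of $\Phi$ reduces to (4.1) below. We collect the hypotheses in the statement.

**Theorem 4.1.** *Let $d\ge2$, and let $A$ be the matrix (3.1), with $\Omega$, $a$ and $V$ as in Section 3. Define $c_d$ by (1.3) and $n_*$ by (3.2), and set*
$$\Phi=\Big(\frac{k}{c_d\,n_*^{1/d}}\Big)^{d/(d-1)}.\tag{4.1}$$
*For every $\eta>0$ there is a constant $C_*$, independent of $h$ and $k$, such that the following statements hold whenever $C_*\le\Phi\le n_*/C_*$.*

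*(a) For every right hand side and every starting vector,*
$$\|e_k\|_A\le e^{-(1-\eta)\Phi}\|e_0\|_A.\tag{4.2}$$

*(b) Let the data be given by (3.8), and let $z_0=0$. Then with probability at least $1-C_*\exp(-\frac12\Phi^{1/(4d)})$,*
$$\|e_k\|_A\ge e^{-(1+\eta)\Phi}\|e_0\|_A\tag{4.3}$$
*and*
$$e^{-(2+\eta)\Phi}\le\frac{\langle e_k,x_1\rangle}{\langle e_0,x_1\rangle}\le e^{-(2-\eta)\Phi}.\tag{4.4}$$

**Proof.** We may assume that $\eta\le1/20$, and it is enough to prove the inequalities with fixed multiples of $\eta$ in place of $\eta$. Constants may now depend on $\eta$, but not on $C_*$.

By (2.3), $\tau$ is comparable to $\Phi^{1/d}$, $s$ to $\tau^{d-1}$, and $h\tau$ to $(\Phi/n_*)^{1/d}$. By the choice of $C_*$ we may therefore take $\tau$ and $s$ as large, and $h\tau$ as small, as we please.

*The upper bound.* In view of (3.6), Theorem 2.1 applies to the spectrum of $A$, with $W$ and $B$ replaced by $(1+\eta)W$ and $(1+\eta)B$, and with $m$ bounded. The replacement multiplies $\Phi$ by a factor of at least $1-3\eta$. Since $\lambda_1\ge c$, the other factors in (2.4) are bounded by a power of $\Phi$. Thus (1.2) gives
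$$\|e_k\|_A\le e^{-(1-4\eta)\Phi}\|e_0\|_A.\tag{4.5}$$

*The exceptional event.* Apply Lemma 3.2 with $\delta=\exp(-(j+\Phi)^{1/(4d)})$ and sum over $j$. Outside an event of the probability allowed in (b), all the gaps $\lambda_{j+1}-\lambda_j$ and all the numbers $|\langle b,x_j\rangle|$ are at least these thresholds. We assume this from now on.

By (3.5), there is then a function
$$\delta(\omega)=\exp\big(-C(\omega+\tau)^{1/4}\big)$$
such that $\delta(\omega_j)\le\omega_j/2$ and
$$|\omega_i-\omega_j|\ge\delta(\omega_j)\quad(i\ne j),\qquad |\langle b,x_j\rangle|\ge\omega_j\,\delta(\omega_j).\tag{4.6}$$
Since $\|e_k\|_A^2=\sum p_k(\lambda_j)^2\langle b,x_j\rangle^2/\lambda_j$, it follows that
$$|p_k(\lambda_j)|\le\|e_k\|_A/\delta(\omega_j).\tag{4.7}$$
Also $\|e_0\|_A\le C$, because $f$ is bounded and $\lambda_1\ge c$.

*A distribution for the nodes.* Let $\hat\tau=\tau/(1-4\eta)$. Let $\mu_0$ be the average of $\mu[k,\hat\tau,\beta]$ over $\beta$ uniform in $[(1-2\eta)B,(1-\eta)B]$. The averaging removes the singularity in (2.1), so that $\mu_0$ has density at most $Cs$. By (2.2),
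$$U^{\mu_0}\ge-(1+10\eta)\Phi\quad\text{everywhere}.$$

We add a second measure, whose potential will absorb the irregularities of the spectrum at high frequencies. Let $\mu_1$ have density $st^{-1/8}$ on $[\tau,3B/4]$. For $0<\alpha<1$ there is the standard integral
$$\int_0^\infty\log|1-\omega^2/t^2|\;t^{\alpha-1}dt=\frac\pi\alpha\cot\frac{\pi\alpha}2\;\omega^\alpha,$$
whose right side is positive. Take $\alpha=7/8$ and $\omega\le B$. The range $t>3B/4$ contributes a negative amount. The range $t<\tau$ contributes at most $C\tau^{7/8}\log(2+\omega/\tau)$. Therefore $\mu=\mu_0+\mu_1$ satisfies
$$U^\mu(\omega)\ge-(1+10\eta)\Phi-Cs\tau^{7/8}+cs\,\omega^{7/8}\qquad(0<\omega\le B).\tag{4.8}$$

The measure $\mu$ is supported in $[0,(1-\eta)B]$. Its mass is at least $k+1$, and its density is at most $Cs$. We claim that its density is also at most $\bar N'$.

Choose $c_0$ so small that, for $t\le c_0B$, both (3.3) and the inequality $\sqrt{\beta^2-t^2}\ge(1-3\eta)B$ hold. In that range (2.1) bounds the density of $\mu_0$ by
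$$\frac{1-4\eta}{1-3\eta}\,dWt^{d-1}\le(1-\eta)\,dWt^{d-1}.$$
The density of $\mu_1$ vanishes for $t<\tau$, and for $t\ge\tau$ it is at most $s\tau^{-1/8}\le\eta\,dWt^{d-1}$. This proves the claim for $t\le c_0B$. For larger $t$ it follows from (3.4), because $Cs\le C\tau^{d-1}$ and $\tau/B$ is small.

*The nodes.* Let $K\ge k+1$ be the integer part of the mass of $\mu$. For $1\le j\le K$, let $t_j$ be the least number with $\mu(0,t_j]=j$. By the claim, $\bar N(t_1)\ge1$ and $\bar N(t_{j+1})-\bar N(t_j)\ge1$. The indices $\lceil\bar N(t_j)\rceil$ are therefore distinct. Let $w_j$ be the frequency of $A$ with index $\lceil\bar N(t_j)\rceil$.

By (3.7), $|w_j-t_j|\le Ct_j^{1/2}$. In particular $c\le w_j\le B$. As the density of $\mu$ is at most $Cs$,
$$\big|\#\{j:w_j\le t\}-\mu(0,t]\big|\le Cs\,t^{1/2}\qquad(t>0).\tag{4.9}$$

*The lower bound.* We use Lagrange's formula, in the manner of Greenbaum [9]. Since $\deg p_k<K$,
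$$1=p_k(0)=\sum_{i=1}^KL_i\,p_k(w_i^2),\qquad L_i=\prod_{j\ne i}(1-w_i^2/w_j^2)^{-1}.\tag{4.10}$$
Fix $i$, write $\omega=w_i$ and $\delta=\delta(\omega)$, and set
$$F(t)=\log\frac{(t+\omega)\max(|t-\omega|,\delta)}{t^2}.$$
Then $F(t)\ge\log|1-\omega^2/t^2|$, with equality at the other nodes by (4.6). Also $F(\omega)\le0$. Hence
$$-\log|L_i|\ge\sum_{j=1}^KF(w_j).$$

For $|t-\omega|>\delta$ we have $F'(t)=2\omega^2/(t(t^2-\omega^2))$, and elsewhere $|F'|\le C/\omega$. Thus
$$\int_0^\infty t^{1/2}|F'(t)|\,dt\le C\omega^{1/2}\log(\omega/\delta)\le C(\omega+\tau)^{3/4}.$$
Compare the sum with $\int F\,d\mu$ by integrating by parts and using (4.9). The boundary terms vanish, and we get
$$-\log|L_i|\ge U^\mu(\omega)-Cs(\omega+\tau)^{3/4}.$$

Now combine this with (4.7) and (4.8). Because $3/4<7/8$, the terms involving $\omega+\tau$ can be absorbed into half of $cs\,\omega^{7/8}$, at the cost of enlarging the coefficient of $s\tau^{7/8}$. As $s$ is large, the result is
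$$|L_i\,p_k(w_i^2)|\le\|e_k\|_A\exp\big((1+10\eta)\Phi+Cs\tau^{7/8}-w_i^{7/8}\big).$$
By (3.5), $\sum_i\exp(-w_i^{7/8})\le C$. Moreover $s\tau^{7/8}\le2\Phi\tau^{-1/8}$ and $\|e_0\|_A\le C$. Therefore (4.10) yields
$$\|e_k\|_A\ge e^{-(1+11\eta)\Phi}\|e_0\|_A,\tag{4.11}$$
which proves (4.3).

*The extreme component.* The ratio in (4.4) is $p_k(\lambda_1)$. Since $e_k\ne0$, the zeros of $p_k$ are Ritz values of $A$ and lie in $[\lambda_1,\lambda_n]$. Following Nemirovskii [14], let $\theta$ be the least of them and write $p_k=(1-\lambda/\theta)Q$.

The polynomial $p_kQ=(1-\lambda/\theta)Q^2$ is nonpositive for $\lambda\ge\theta$, and it is at most $p_k(\lambda_1)$ on $[\lambda_1,\theta]$. Since $Q(0)=1$, the orthogonality conditions for (1.2) give
$$\|e_k\|_A^2=\langle Ae_k,Q(A)e_0\rangle\le p_k(\lambda_1)\|e_0\|_A^2.$$
With (4.11), this proves the left inequality of (4.4).

For the right inequality, apply Theorem 2.1 with degree $k-1$ to the set $\{\lambda_j-\lambda_1:j\ge2\}$, enlarging $W$ and $B$ as before. The counting hypothesis holds with $m$ bounded, by (3.6) with $\eta/2$ and the bound $\lambda_1\le C$. The least element of the set is at least $\exp(-(1+\Phi)^{1/(4d)})$. Shifting the argument by $\lambda_1$, we obtain a polynomial $q$ of degree less than $k$ with
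$$q(\lambda_1)=1,\qquad \lambda_j|q(\lambda_j)|\le e^{-(1-4\eta)\Phi}\quad(j\ge2).$$

The residual $Ae_k$ is orthogonal to $q(A)Ae_0$, that is,
$$\sum_j\lambda_j^2\,q(\lambda_j)\langle e_k,x_j\rangle\langle e_0,x_j\rangle=0 .$$
Separating the first term and applying the Cauchy–Schwarz inequality to the rest gives
$$p_k(\lambda_1)\langle b,x_1\rangle^2\le e^{-(1-4\eta)\Phi}\|e_k\|_A\|e_0\|_A .$$
By (4.5) and (4.6), $p_k(\lambda_1)\le e^{-(2-9\eta)\Phi}$, which completes the proof. ∎

Let $k(\epsilon)$ be the least $k$ for which $\|e_k\|_A\le\epsilon\|e_0\|_A$. Since the energy norm decreases with $k$, the theorem shows that for the data of part (b)
$$\frac{k(\epsilon)}{c_d\,n_*^{1/d}(\log1/\epsilon)^{1-1/d}}\longrightarrow1$$
in probability, as $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. For $a=1$ this is (1.3). The constants are $c_2=1.128\ldots$ and $c_3=0.976\ldots$. The error component at the smallest eigenvalue, one of the two cases studied in [17], has by then been reduced by $\epsilon^{2+o(1)}$.

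Some hypothesis on the data is needed for the lower bound. A right hand side that is an eigenvector is disposed of in one step. Nor is it enough to perturb $b$ alone. On the square $(\frac14,\frac34)^2$, with $a=1$ and $V=0$, interchange of the coordinates pairs off all but $O(\omega)$ of the frequencies below $\omega$. Theorem 2.1 counts distinct eigenvalues, so it applies with $W$ asymptotically halved. The method then needs at most $2^{-1/2}+o(1)$ times the number of steps in (1.3), whatever the right hand side.

The upper bound does not depend on annihilating eigenvalues with unlimited accuracy. Consider the polynomial that gave (4.5), in the notation of the proof of Theorem 2.1. On $[0,\tau'^2]$ the factor of $q$ that arises from $t_j$, whether moved or not, has modulus at most $\max(1,\tau'^2/t_j^2)$. By (2.1), the product of these bounds is at most
$$\exp\int_0^{\tau'}2\log(\tau'/t)\,d\mu(t)\le e^{2\Phi/3}.$$
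Thus $|p|\le e^{3\Phi/4}$ on the whole interval, and Markov's inequality gives $|p'|\le s^2e^{3\Phi/4}$. It follows that (4.2) holds for any positive definite matrix, of any order, whose eigenvalues lie within $e^{-2\Phi}$ of the spectrum of $A$. Matrices with eigenvalues clustered about those of $A$ form Greenbaum's model [10] for the method in floating point arithmetic.

Theorem 4.1 determines only the leading term, and at moderate tolerances the lower order terms may be substantial. The lower bound has been proved for the unpreconditioned difference equations (3.1). For finite elements we have only the upper bound of Corollary 2.2.
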